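\documentclass[journal,comsoc]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,cite}
\DeclareMathOperator{\expec}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Splitting vs.\ Replication under Additive Scaling:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A job of $n$ computing units can be split among $n$ workers or replicated at all of them. Peng, Soljanin, and Whiting showed that, when the unit service times are i.i.d., add up at each worker, and have a finite fourth moment, splitting has the smaller expected completion time for all large $n$. We prove this theorem in a few lines by twice bounding a maximum by a sum. The proof needs only a finite positive mean, a condition that is also necessary. For Pareto service times with tail index at least $3$, we find that two workers already suffice. A Bi-Modal example shows that, in general, the required number of workers must depend on the distribution.
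\end{abstract}

\section{Introduction}
A parallel computing job is often held up by a few slow tasks, called stragglers \cite{dean}. Redundancy lets the job finish without them, but with a fixed number of workers it also gives each worker more to do. The two extreme strategies are \emph{splitting}, which assigns small tasks and waits for the slowest worker, and \emph{replication}, which assigns the whole job to everyone and waits for the fastest.

The right amount of redundancy has been studied for queueing systems in \cite{joshi}, for replicated and coded tasks in \cite{aktas}, and for replicated batches in \cite{behrouzi}. Peng, Soljanin, and Whiting \cite{psw} examined three service time distributions under three models of scaling with the task size. Their general theorem concerns additive scaling: if the service time has a fourth moment, then splitting beats replication once there are enough workers. They give the proof for the Pareto distribution and note that it carries over \cite[Thm.~7 and Cor.~1]{psw}. They treat the exponential distribution separately \cite[Thm.~4]{psw}, by way of a generalized birthday problem \cite{klamkin}. We know of no other proof of the general theorem.

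We derive the theorem from two classical ways of bounding an expected maximum. The first is to exponentiate and apply Jensen's inequality, see, e.g., \cite[Sec.~2.5]{blm}. It was used in \cite{ghosh} for upper bounds on storage latency. The second is the threshold bound of Lai and Robbins \cite{lai}. Its consequence that the expected maximum of $n$ i.i.d.\ integrable variables is $o(n)$ is known from Downey \cite{downey}, see also \cite{correa}. Neither device is new. Our contribution is the observation that together they settle the comparison. We derive both in place, so no proof below relies on a cited result.

Sec.~\ref{sec:model} describes the model, and Sec.~\ref{sec:contrib} states the problem and compares the two proofs. The theorem is proved in Sec.~\ref{sec:general}. Sec.~\ref{sec:exp}, \ref{sec:pareto}, and \ref{sec:bimodal} ask how many workers are needed for the three distributions of \cite{psw}. Sec.~\ref{sec:concl} concludes.

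\section{System Model and Problem Formulation}
\label{sec:model}
\subsection{Jobs, Tasks, and Encoding}
We use the model of \cite{psw}. There are $n$ workers and a job of $n$ computing units (CUs). For a divisor $k$ of $n$, an $[n,k]$ MDS code turns the job into $n$ tasks of $s=n/k$ CUs each, one per worker. Any $k$ finished tasks complete the job. Splitting is the case $k=n$, and replication is the case $k=1$.

\subsection{Service Time and Its Scaling}
The service time of a CU is a random variable $X\ge0$ whose distribution does not depend on $n$. Under \emph{additive scaling}, worker $i$ finishes at time
\[
Y_i=X_{i1}+\dots+X_{is},
\]
where the $X_{ij}$ are independent copies of $X$.

\subsection{Job Completion Time}
The job ends at time $Y_{k:n}$, the $k$-th smallest of $Y_1,\dots,Y_n$. The task size changes with $k$, so that
\[
Y_{n:n}=\max_{1\le i\le n}X_{i1},
\qquad
Y_{1:n}=\min_{1\le i\le n}\sum_{j=1}^{n}X_{ij}.
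\]
We write $x^+=\max(x,0)$.

\section{Problem Statement and Summary of the Contributions}
\label{sec:contrib}
We want to show that $\expec[Y_{n:n}]<\expec[Y_{1:n}]$ for all large $n$. In \cite[Thm.~7 and Cor.~1]{psw}, this is stated for $\expec[X^4]<\infty$, with the trivial case $X=0$ tacitly excluded. We take it as the main theorem of \cite{psw}, since it is the one result proved there for a general distribution. The other theorems of that paper concern particular distributions, and of these we revisit only Theorem~4.

The proof in \cite{psw} centers the service times, expands the fourth power of their sum, and bounds each type of term. Markov's inequality and independence across workers then give a probability estimate for replication. A second moment argument gives one for splitting. Finally, both estimates are converted to expectations. For splitting, this conversion needs a further tail estimate that is not given there, because an upper bound holding with high probability does not by itself bound a mean.

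Our proof bounds the two expectations directly and has none of these steps. Replication can be fast only if some worker is unusually fast. This is a question about the lower tail of a nonnegative variable, for which the exponential moment $\expec[e^{-X}]$ is always available. Table~\ref{tab:summary} lists what we obtain.

\begin{table}[hbt]
\centering
\caption{Conditions under which splitting beats replication with additive scaling}
\label{tab:summary}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Service time} & \textbf{In \cite{psw}} & \textbf{Here}\\
\midrule
General, nonzero & $\expec[X^4]<\infty$, large $n$ & $\expec[X]<\infty$, large $n$\\
(Shifted-)Exponential & large $n$ & $n\ge8$\\
Pareto & $\alpha>4$, large $n$ & $\alpha\ge3$, $n\ge2$\\
 & & or $\alpha>1$, large $n$\\
\bottomrule
\end{tabular}
\end{table}

\section{General Service Time}
\label{sec:general}
\subsection{Splitting vs.\ Replication}

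\begin{theorem}
\label{thm:main}
Under additive scaling, if $0<\expec[X]<\infty$, then $\expec[Y_{n:n}]<\expec[Y_{1:n}]$ for all sufficiently large $n$.
\end{theorem}

\begin{proof}
Write $\expec[e^{-X}]=e^{-c}$. Since $\Pr\{X>0\}>0$, we have $c>0$. Under replication, $e^{-Y_{1:n}}$ is one of the $n$ terms $e^{-Y_i}$, each of which has mean $e^{-cn}$. By Jensen's inequality, $e^{-\expec[Y_{1:n}]}\le\expec[e^{-Y_{1:n}}]\le ne^{-cn}$, that is,
\begin{equation}
\label{eq:rep}
\expec[Y_{1:n}]\ge cn-\ln n.
\end{equation}
Under splitting, $Y_{n:n}\le t+\sum_{i}(X_{i1}-t)^+$ for every $t$, and so
\begin{equation}
\label{eq:split}
\expec[Y_{n:n}]\le t+n\expec[(X-t)^+].
\end{equation}
Since $\expec[X]<\infty$, dominated convergence lets us fix $t$ with $\expec[(X-t)^+]\le c/2$. Then
\[
\expec[Y_{1:n}]-\expec[Y_{n:n}]\ge cn/2-\ln n-t,
\]
which is positive for all large $n$.
\end{proof}

A finite fourth moment implies a finite mean, so Theorem~\ref{thm:main} contains Theorem~4, Theorem~7, and Corollary~1 of \cite{psw}. Nothing in the rest of the paper is needed for it.

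\paragraph*{Remark}
The hypothesis is necessary. If $\expec[X]=0$, both completion times are zero. If $\expec[X]=\infty$, then $\expec[Y_{n:n}]\ge\expec[X]=\infty$. Note also that the proof uses independence only among the CUs of a single worker. Different workers may be arbitrarily dependent.

\subsection{Growth of the Completion Times}
The proof in \cite{psw} also yields a lower bound for replication whose slope in $n$ is arbitrarily close to $\expec[X]$. We recover it by changing the unit of time. For $\theta>0$, applying \eqref{eq:rep} to $\theta X$ gives
\begin{equation}
\label{eq:theta}
\expec[Y_{1:n}]\ge\frac{n\,c(\theta)-\ln n}{\theta},
\quad c(\theta)=-\ln\expec[e^{-\theta X}].
\end{equation}

\begin{corollary}
\label{cor:growth}
Under additive scaling, if $0<\expec[X]<\infty$, then $\expec[Y_{1:n}]/n\to\expec[X]$ and $\expec[Y_{n:n}]/n\to0$ as $n\to\infty$.
\end{corollary}

\begin{proof}
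By \eqref{eq:theta} and $-\ln u\ge1-u$,
\[
\liminf_{n\to\infty}\frac{\expec[Y_{1:n}]}{n}\ge\frac{c(\theta)}{\theta}\ge\expec\Bigl[\frac{1-e^{-\theta X}}{\theta}\Bigr].
\]
As $\theta\downarrow0$, the right side tends to $\expec[X]$ by dominated convergence. Since also $\expec[Y_{1:n}]\le\expec[Y_1]=n\expec[X]$, the first limit follows. For the second, divide \eqref{eq:split} by $n$, let $n\to\infty$, and then let $t\to\infty$.
\end{proof}

\section{(Shifted-)Exponential Service Time}
\label{sec:exp}
Let $\Pr\{X>x\}=e^{-(x-\Delta)/W}$ for $x\ge\Delta$, where $\Delta\ge0$ and $W>0$.

\begin{proposition}
\label{prop:exp}
For (Shifted-)Exponential service time with additive scaling, $\expec[Y_{n:n}]<\expec[Y_{1:n}]$ for every $n\ge8$.
\end{proposition}

\begin{proof}
Take $\theta=1/W$ and $t=\Delta+W\ln n$. Then $c(\theta)=\Delta/W+\ln2$ and $\expec[(X-t)^+]=W/n$, so \eqref{eq:theta} and \eqref{eq:split} become
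\begin{align*}
\expec[Y_{1:n}]&\ge n\Delta+W(n\ln2-\ln n),\\
\expec[Y_{n:n}]&\le\Delta+W(1+\ln n).
\end{align*}
It is therefore enough that $2^n/n^2>e$. This ratio equals $4$ at $n=8$ and increases from there on.
\end{proof}

\paragraph*{Remark}
For $\Delta=0$, Corollary~\ref{cor:growth} gives $\expec[Y_{1:n}]\sim Wn$. The expression in \cite[eq.~(7)]{psw} is instead asymptotic to $Wn/e$. It comes from a birthday asymptotic for a fixed number of CUs, whereas here that number grows with $n$. The conclusion of \cite[Thm.~4]{psw} is unaffected.

\section{Pareto Service Time}
\label{sec:pareto}
Let $\Pr\{X>x\}=(\lambda/x)^\alpha$ for $x\ge\lambda>0$. This is the setting of \cite[Thm.~7]{psw}, which assumes $\alpha>4$ and large $n$.

\begin{proposition}
\label{prop:pareto}
For Pareto service time with additive scaling and $\alpha>1$, put $\beta=\alpha/(\alpha-1)$. Then $\expec[Y_{n:n}]<\expec[Y_{1:n}]$ whenever $n>\beta^\beta$. If $\alpha\ge3$, this holds for every $n\ge2$.
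\end{proposition}

\begin{proof}
Each CU takes time at least $\lambda$, so $Y_{1:n}\ge n\lambda$. For $t\ge\lambda$, we have $\expec[(X-t)^+]=\lambda^\alpha t^{1-\alpha}/(\alpha-1)$. With $t=\lambda n^{1/\alpha}$, \eqref{eq:split} gives $\expec[Y_{n:n}]\le\beta\lambda n^{1/\alpha}$, which is less than $n\lambda$ when $n>\beta^\beta$. If $\alpha\ge3$, then $\beta^\beta\le(3/2)^{3/2}<2$.
\end{proof}

\section{Bi-Modal Service Time}
\label{sec:bimodal}
Let $X=B>1$ with probability $\epsilon$ (a slow CU), and $X=1$ otherwise. Conjectures~2 and~3 of \cite{psw} assert that, under additive scaling, some $k\ge2$ beats replication, for Bi-Modal and for general service times respectively. Theorem~\ref{thm:main} confirms this for each distribution with finite positive mean once $n$ is large enough. Without a restriction on $n$, both conjectures fail.

\begin{proposition}
\label{prop:bimodal}
Fix $n\ge2$, and let $0<\epsilon<1/(n+n^{n+1})$ and $B=\epsilon^{-n}$. For this Bi-Modal service time with additive scaling, $\expec[Y_{1:n}]<\expec[Y_{k:n}]$ for every divisor $k\ge2$ of $n$.
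\end{proposition}

\begin{proof}
Replication never takes longer than $nB$. It takes time $n$ unless every worker has a slow CU, which happens with probability at most $(n\epsilon)^n$. Hence
\[
\expec[Y_{1:n}]\le n+nB(n\epsilon)^n=n+n^{n+1}<1/\epsilon.
\]
Now let $k\ge2$. With probability $\epsilon^{n-1}$, workers $1,\dots,n-1$ all begin with a slow CU, and then $Y_{k:n}\ge B$. Hence $\expec[Y_{k:n}]\ge B\epsilon^{n-1}=1/\epsilon$.
\end{proof}

Thus no single number of workers suffices in Theorem~\ref{thm:main} for all distributions, or even for all bounded ones.

\section{Conclusions and Future Directions}
\label{sec:concl}
Under additive scaling with a finite positive mean, the expected completion time is asymptotically linear in $n$ for replication and sublinear for splitting. Each fact follows from bounding a maximum by a sum. Theorem~\ref{thm:main} also covers jobs of $bn$ CUs for a fixed integer $b\ge2$, an extension raised in \cite[Sec.~VII]{psw}: replace $X$ by a sum of $b$ independent copies.

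The theorem compares only the two extreme strategies, and a code of intermediate rate can beat both \cite{psw}. We have not determined the optimal rate for a general service time distribution.

\end{document}
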